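# On the Effective Discount Factor of a Time-Inconsistent Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) usually summarizes an expert's foresight by one discount factor. Many experts weight the future differently, for example by a finite horizon or a hyperbolic discount, and replan at every step. We ask how much a learner gains by knowing the true weights $w_0,w_1,\dots$. For state rewards and patient experts whose one-step discount ratios are unimodal, the worst-case gain is only a constant factor. Even with the weights, the dynamics and the exact policy in hand, the minimax reward error is of order

$$\Delta(w)=\min_\rho\sum_{t\ge1}|w_{t+1}-\rho w_t|.$$

A misspecified model with a geometric tail attains this order, and its effective discount factor is a weighted median of the ratios $w_{t+1}/w_t$. We also determine exactly which discount functions, and which finite families of them, identify the reward. In particular, at discount factors above $(\sqrt5-1)/2$, observing an expert at finitely many horizons guarantees identification only if one horizon is at most two or two horizons differ by at most two.

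## 1 Introduction

IRL recovers a reward by inverting a model of how the expert plans [11]. Xu, Doshi-Velez and Hsu [15] propose that the discount factor in this model be an *effective* one, chosen by the learner. Their analysis uses a one-to-one correspondence between rewards and action values, and they treat discount factors and planning horizons as interchangeable. Both algorithms in their experiments learn rewards that depend only on the state.

This suggests a question. Suppose that the expert really does use a finite horizon, or some other non-geometric weighting of the future. What is its effective discount factor, and what is lost by using that number in place of the truth?

One might expect the correct model to remove all bias, but it does not. An expert who replans evaluates each action through a plan that it may never carry out. Demonstrations show only the first step of that plan. Two rewards can induce different plans whose values agree at every state, and then no amount of data separates them.

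We measure this ambiguity. For patient experts with any of the standard discount functions, it has the same order as the bias of a suitable model with a geometric tail (Theorem 4.1). It is $\Theta(\gamma^T)$ for an expert with discount factor $\gamma$ and horizon $T$. For an undiscounted expert it stays bounded away from zero as $T$ grows.

We also give a necessary and sufficient condition for the ambiguity to vanish, valid for all nonincreasing discount functions (Theorem 4.5). When a discount function fails this condition, identification fails on an open set of environments and rewards (Proposition 4.6).

## 2 Related works

**Effective horizons.** Jiang et al. [5] show that a reduced discount factor regularizes planning with an estimated model, and Xu et al. [15] study the analogous choice in IRL. Limited foresight has been built into IRL algorithms [7, 9, 16], as has hyperbolic discounting [2]. Our lower bound applies to every algorithm, including one that is given the correct planning model.

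**Identifiability.** Feasible reward sets under geometric discounting are described in [10, 11]. Recovering value differences from choice probabilities goes back to Hotz and Miller [4]. Under conditions on the dynamics, restricting to state rewards removes the ambiguity due to shaping [1, 3]. Cao et al. [1] also obtain identification from two discount factors, and from finite-horizon policies observed at every time step. Jin et al. [6] characterize identifiability for receding-horizon linear-quadratic regulators.

**Time inconsistency.** Strotz [14] showed that only geometric discounting is time consistent. Lattimore and Hutter [8] show that nearly consistent discounting gives low regret in forward planning.

The closest work is by Skalse and Abate [13], whose Boltzmann-naive expert we adopt. They characterize the ambiguity of general rewards $R(s,a,s')$ under non-exponential discounting, mainly in acyclic environments, and show that it can conceal the optimal policy. In an acyclic environment, a state reward can be read off from its values by backward substitution. The ambiguity we study is therefore of a different kind: it needs cycles, and it remains when the values are known exactly. To our knowledge, neither its size nor the set of discount functions that produce it has been determined before.

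## 3 Problem formulation

We consider a finite state space $S$, finite nonempty action sets $A(s)$, and substochastic transition rows $P_{sa}$. Missing probability means termination.

All MDPs are *episodic*: for some $n$, every policy terminates within $n$ steps with positive probability from every state. Cycles are allowed. Call $Q$ a *decision matrix* if each row $Q(s,\cdot)$ is a convex combination of the rows $P_{sa}$. There are then constants $C$ and $\theta<1$ such that

$$\|Q_1\cdots Q_t\|\le C\theta^t \tag{1}$$

for all decision matrices. Unmarked norms are sup norms and their operator norms.

Fix a reward $R\in\mathbb R^S$. For a nonnegative nonincreasing sequence $u=(u_0,u_1,\dots)$, define

$$V_u(s)=\max_\pi\ \mathbb E^\pi\Big[\sum_{t\ge0}u_tR(s_t)\ \Big|\ s_0=s\Big].$$

The maximum is over time-dependent policies, and rewards are zero after termination. We write $V_u[R]$ when the reward needs naming. Let $\sigma u=(u_1,u_2,\dots)$ and $(Mf)(s)=\max_aP_{sa}f$. Then

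$$V_u=u_0R+MV_{\sigma u},\qquad V_{cu}=cV_u\ \ (c\ge0),\qquad \|V_u-V_{u'}\|\le\|u-u'\|_1\|R\|. \tag{2}$$

A *discount function* is such a sequence $w$ with $w_0=1$ and $w_1>0$. The expert collects rewards on arrival and plans afresh at each step. Its policy is

$$\pi^E(a\mid s)\propto\exp(P_{sa}V_w).$$

**Definition 3.1 (Irreducible Error).** An MDP is *revealing* if the differences $P_{sa}-P_{sa'}$ span $\mathbb R^S$. The *irreducible error* of $w$ is

$$\mathcal E(w)=\sup_{\text{revealing MDPs}}\ \inf_{\widehat R}\ \sup_{\|R\|\le1}\|\widehat R(\pi^E)-R\|,$$

where the estimator $\widehat R$ knows $w$, the dynamics and the exact policy.

In a revealing MDP, the log-odds of $\pi^E$ determine $V_w$. For $w_t=\gamma^t$, the map $R\mapsto V_w$ is a bijection with inverse $V\mapsto V-\gamma MV$. The revealing MDPs are thus exactly those in which a geometric expert's reward is identifiable.

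**Definition 3.2 (Effective Discount Factor).** The *inconsistency* of $w$ is

$$\Delta(w)=\min_{0\le\rho\le1}\sum_{t\ge1}|w_{t+1}-\rho w_t|.$$

The *effective discount factor* $\widehat\gamma$ is the largest minimizer. Put $q_t=w_{t+1}/w_t$, with $0/0=0$. We call $w$ *regular* if $(q_t)_{t\ge1}$ is first nondecreasing and then nonincreasing, where either part may be empty.

Taking $\rho=1$ shows that $\Delta\le1$. If $\sum_t w_t=\infty$, then $\widehat\gamma=1$. Otherwise $\widehat\gamma$ is the largest median of the ratios $q_t$, $t\ge1$, weighted by $w_t$.

If $w_2>0$, then $\widehat\gamma>0$. Indeed, at most one ratio of positive weight is zero, while $q_1$ is positive and has the largest weight.

Geometric, quasi-hyperbolic and hyperbolic discount functions are regular. So are mixtures of geometric ones, and the truncations of all of these at a finite horizon.

## 4 Analysis

### 4.1 Overview

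Our main result compares the best possible estimator with one that replaces $w$ by the quasi-hyperbolic [12] discount function

$$\widehat w=(1,\ w_1,\ \widehat\gamma w_1,\ \widehat\gamma^2w_1,\ \dots).$$

**Theorem 4.1.** *Let $w$ be a discount function. If $\sum_{t\ge1}w_t\le1$, then $\mathcal E(w)=0$. Otherwise, let $L$ be an integer with $w_1+\dots+w_L\ge1+1/L$.*

1. *Fitting the reward under $\widehat w$ and clipping it to $[-1,1]$ has error at most $3\Delta(w)/w_2\le3L^2\Delta(w)$, in every revealing MDP and for every $\|R\|\le1$.*
2. *If $w$ is regular, then $\mathcal E(w)\ge c_L\Delta(w)$, where $c_L>0$ depends only on $L$.*
3. *If $w$ is regular and $w_3\ge0.9$, then*

$$\frac{\Delta(w)}{60}\ \le\ \mathcal E(w)\ \le\ \frac{10}{3}\,\Delta(w).$$

The quantity $\Delta$ plays two roles. It bounds how far the expert's values are from satisfying a stationary Bellman equation, which gives the upper bound (Section 4.2). It also measures how strongly a bounded reward stream can change the expert's choice between one planning step and the next. We build an MDP in which such a change hides a reward difference (Section 4.3), find the streams by duality (Section 4.4), and combine the two (Section 4.5).

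Section 4.6 treats exact identification. The case $\sum_{t\ge1}w_t\le1$ is proved in Appendix B.1.

### 4.2 Reward Error from an Effective Discount Factor

**Lemma 4.2.** *Suppose $w_2>0$. For every $V\in\mathbb R^S$, exactly one reward $\widetilde R$ satisfies $V_{\widehat w}[\widetilde R]=V$. It is the fixed point of the contraction*

$$\Phi_V(r)=V-M\big(\widehat\gamma V+(w_1-\widehat\gamma)r\big).$$

*For every reward $R$,*

$$\|\widetilde R-R\|\le\frac{\Delta\|R\|+2\|V-V_w[R]\|}{1-|w_1-\widehat\gamma|}. \tag{3}$$

The proof is in Appendix A.1. The second term in the numerator allows $V$ to be estimated from finite data. If $w_1=\widehat\gamma$, the estimator is the classical one, $\widetilde R=V-\widehat\gamma MV$.

To obtain part 1 of Theorem 4.1, take $V=V_w[R]$. The first term in the definition of $\Delta$ gives $\widehat\gamma\ge w_2-\Delta$. Hence

$$1-|w_1-\widehat\gamma|\ge\min(w_1,\widehat\gamma)\ge w_2-\Delta.$$

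The error $e$ after clipping therefore satisfies $(w_2-\Delta)e\le\Delta$ and $e\le2$. Together these give $w_2e\le3\Delta$. Finally, $w_2+\dots+w_L\ge1/L$ implies $w_2\ge1/L^2$.

### 4.3 Hiding a Reward Difference in the Plan

For a finite sequence $\ell=(\ell_0,\dots,\ell_k)$, a *chain* is a deterministic path of states with these rewards, followed by termination. Under weights $u$, its first state has value $\langle\ell,u\rangle=\sum_j\ell_ju_j$.

A *twin MDP* is specified by $\beta\in(0,1)$ and two finite nonempty sets $I,J$ of chains. It has three further states, $x$, $y$ and $o$.

- At $x$ and $y$, each $\ell\in I$ gives a *stay* action. It remains in place with probability $\beta$ and otherwise enters chain $\ell$.
- At $x$ and $y$, each $\ell\in J$ gives a *switch* action. It moves to the other twin with probability $\beta$ and otherwise enters chain $\ell$.
- At $o$, one action terminates. For each state $s$, including $o$, another action moves to $s$ with probability $1/2$ and otherwise terminates.

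This MDP is episodic, and the actions at $o$ make it revealing. Set $R(x)=\delta/2$, $R(y)=-\delta/2$ and $R(o)=0$. Let $R'$ be $R$ with the rewards of the twins exchanged. Define

$$g(u)=V_u(x)-V_u(y),\qquad m(u)=(MV_u)(x)-(MV_u)(y),$$

$$b(u)=(1-\beta)\Big(\max_{\ell\in I}\langle\ell,u\rangle-\max_{\ell\in J}\langle\ell,u\rangle\Big).$$

Thus $b(u)$ is the bonus for staying. We also write

$$z\star b=\tfrac12\big(|z+b|-|z-b|\big)=\operatorname{sgn}(zb)\min(|z|,|b|),$$

which is 1-Lipschitz in $z$.

**Lemma 4.3.** *In a twin MDP,*

$$g(u)=u_0\delta+m(\sigma u),\qquad m(u)=\big(\beta g(u)\big)\star b(u). \tag{4}$$

*If $m(\sigma w)=-\delta$, then $V_w[R]=V_w[R']$.*

*Proof.* The first identity follows from (2). For the second, put $z=\beta g(u)$ and $b=b(u)$. Removing the terms common to the two maxima gives

$$m(u)=\max(z+b,0)-\max(b,z)=z\star b.$$

Exchanging $x$ and $y$ is an automorphism of the MDP. Hence $V_w[R']$ is $V_w[R]$ with those two entries exchanged. If $m(\sigma w)=-\delta$, then $g(w)=0$ and the two entries are equal. ∎

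For example, take the undiscounted three-step expert $w=(1,1,1,0,\dots)$. Let $\beta=2/3$, $\delta=2$, $I=\{(0)\}$ and $J=\{(-6,12)\}$. With one, two and three steps, the values at $(x,y)$ are

$$(1,-1),\qquad(5/3,-5/3),\qquad(19/9,19/9).$$

An expert who likes $x$ and dislikes $y$ therefore behaves exactly like one with the opposite tastes. Because the values coincide, the same is true for greedy experts and for any other choice rule based on action values.

### 4.4 Reward Streams that Separate Planning Steps

We need chains that are worth nothing at the first step of a plan and are attractive $p$ steps later.

**Lemma 4.4.** *Let $w$ be regular, $p\ge1$ and $w_{p+1}\ge\eta>0$. Put $K=(1+2/\eta)^{2p-1}$. For every $D<\Delta/K$ there is a chain $\ell$ with rewards in $[-1,1]$ such that*

$$\langle\ell,\sigma w\rangle=0,\qquad\langle\ell,\sigma^{p+1}w\rangle\ge D.$$

*If $w_3\ge0.9$ and $p\le2$, the same holds with $K=5$.*

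For $p=1$, this is the dual of the minimization that defines $\Delta$. For larger $p$, regularity prevents the inconsistencies of successive steps from cancelling. The proof is in Appendix A.2.

### 4.5 Deriving the Lower Bound

We prove parts 2 and 3 of Theorem 4.1, assuming as we may that $\Delta>0$.

**Construction.** The parameters $\beta,n,D,\delta$ are chosen below. Let $I$ contain the zero chain and the chains of Lemma 4.4 for $p=1,\dots,n-1$. Let $J$ contain one chain, consisting of a single state with reward $\delta/((1-\beta)w_1)$.

Write $g_t,m_t,b_t$ for the values of $g,m,b$ at $\sigma^tw$. Then

$$b_1=-\delta,\qquad b_t\ge-\delta w_t/w_1\ \ (t\ge1),\qquad b_t\ge(1-\beta)D-\delta\ \ (2\le t\le n). \tag{5}$$

It suffices to keep all rewards in $[-1,1]$ and to show that $\beta g_1\ge\delta$. Then $m_1=-\delta$, so $R$ and $R'$ induce the same policy by Lemma 4.3. Since $\|R-R'\|=\delta$, this gives $\mathcal E(w)\ge\delta/2$.

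**Late steps.** We first bound the effect of the steps that the chains do not control. If $g_t\ge0$, then $m_t\ge\min(0,b_t)\ge-\delta w_t/w_1$. If $g_t<0$, then $m_t\ge\beta g_t\ge\beta m_{t+1}$. Since $w$ is nonincreasing, iteration gives

$$m_t\ge\min\big(-\delta w_t/w_1,\ \beta^km_{t+k}\big)\qquad\text{for all }k.$$

The sequence $(m_t)$ is bounded, so

$$m_t\ge-\delta w_t/w_1\qquad(t\ge1). \tag{6}$$

For the early steps we use the following consequence of (4):

$$b_t\ge0\ \Longrightarrow\ m_t\ge\min\big(\beta(w_t\delta+m_{t+1}),\ b_t\big). \tag{7}$$

**Part 2.** Note that $w_1\ge1/L$. Define $\beta$ by $\beta^L(1+1/L)=1+1/(2L)$, and put $\eta=1/(4L^2)$. Let $n\ge1$ be the least integer with $\beta^nw_{n+1}\le\eta$. Then $n$ is bounded in terms of $L$, and $w_t>\eta$ for $2\le t\le n$. Choose

$$D=(1+2/\eta)^{-2n}\Delta,\qquad\delta=\frac{(1-\beta)D}{nL}.$$

Lemma 4.4 applies, and all rewards lie in $[-1,1]$. By (5), $b_t\ge(n-1)\delta$ for $2\le t\le n$.

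Define $z_{n+1}=-\delta w_{n+1}/w_1$ and $z_t=\beta(w_t\delta+z_{t+1})$ for $1\le t\le n$. For $t\ge2$ we have $z_t\le(n-1)\delta$. Backward induction using (6) and (7) therefore gives $m_t\ge z_t$ for $2\le t\le n+1$.

Every term $\beta^tw_t$ with $t>n$ is at most $\eta$. Consequently,

$$\frac{\beta g_1}{\delta}\ \ge\ \sum_{t=1}^n\beta^tw_t-\frac{\beta^nw_{n+1}}{w_1}\ \ge\ \sum_{t=1}^L\beta^tw_t-2L\eta\ \ge\ 1.$$

Since $\delta/\Delta$ is bounded below in terms of $L$, part 2 follows.

**Part 3.** Take $\beta=3/4$, $n=3$, any $0<D<\Delta/5$, and $\delta=D/6$. All rewards lie in $[-1,1]$, and (5) gives $b_2,b_3\ge\delta/2$. From (6) and (7) we obtain in turn

$$m_4\ge-\delta,\qquad m_3\ge-0.075\,\delta,\qquad m_2\ge0.5\,\delta,\qquad\beta g_1\ge1.05\,\delta.$$

Thus $\mathcal E(w)\ge D/12$. Letting $D\uparrow\Delta/5$ gives the lower bound, and the upper bound follows from part 1. ∎

The ambiguity need not be confined to two states. With $k$ twin pairs sharing the same chains, the pairs can be exchanged independently. This gives $2^k$ rewards with the same policy.

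### 4.6 When the Reward Is Exactly Identifiable

We now drop regularity and allow the same reward to be observed under several discount functions. A finite nonempty family $\mathcal W$ is *identifying* if, in every revealing MDP, the policies of its members jointly determine $R$.

Suppose that the tails $\sigma w$, $w\in\mathcal W$, are pairwise nonproportional. The *return time* of $w\in\mathcal W$ is the least $p\ge1$ such that

$$\sigma^{p+1}w=c\,\sigma v\quad\text{for some }v\in\mathcal W\text{ and }c>0.$$

The pair $(v,c)$ is then unique. Define the *gain* of $w$ by

$$G(w)=\begin{cases}w_1+\dots+w_{p-1}+|w_p-c|&\text{if the return time is }p,\\[2pt] \sum_{t\ge1}w_t&\text{if there is no return time.}\end{cases}$$

**Theorem 4.5.** *If two distinct members of $\mathcal W$ have proportional tails, then $\mathcal W$ is identifying. Otherwise, $\mathcal W$ is identifying if and only if $G(w)\le1$ for some $w\in\mathcal W$.*

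A change in the immediate reward has weight one, and it stays hidden only if later steps of the plan cancel it. The gain is the total weight available for this cancellation. The sum stops when the remaining planning problem becomes a multiple of one that the learner observes. The proof is in Appendix B.

The theorem shows that the regularity assumption in Theorem 4.1 cannot simply be dropped. Let $w=(1,a,c,ac,c^2,\dots)$, with $0<c\le a\le1$ and $c\ne a^2$. Then $\Delta(w)>0$. However, the return time is two and $G(w)=a\le1$, so $\mathcal E(w)=0$.

Our counterexamples are symmetric, but the ambiguity survives when the symmetry is broken.

**Proposition 4.6.** *If $\{w\}$ is not identifying, then on some fixed state and action spaces there is a nonempty set of pairs $(P,R)$, open among substochastic kernels and rewards, with the following property. The MDP is episodic and revealing, and some reward other than $R$ induces the same policy.*

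## 5 Consequences

We apply the results to three modelling questions.

**Q.1 What does a finite horizon cost?**

Let $w=(1,\gamma,\dots,\gamma^{T-1},0,\dots)$, with $0<\gamma\le1$ and $T\ge3$. Then $\widehat\gamma=\gamma$ and $\Delta=\gamma^T$.

The irreducible error is zero if $\gamma+\dots+\gamma^{T-1}\le1$. Otherwise it is $\Theta(\gamma^T)$, with constants depending only on $\gamma$. For $\gamma\ge0.97$ and $T\ge4$, Theorem 4.1 and (3) give

$$\gamma^T/60\le\mathcal E(w)\le\gamma^T.$$

The upper bound is achieved by ignoring the truncation altogether. For an undiscounted expert, the error is at least $1/60$ at every horizon $T\ge4$.

**Q.2 Is mild hyperbolic discounting harmless?**

Let $w_t=\gamma^t/(1+kt)$, with $k>0$ and $w_3\ge0.9$. Put $H=1/(1-\gamma)$, allowing $H=\infty$. Then, with absolute constants,

$$\mathcal E(w)=\Theta\big(\min\{1,kH\}^2\big).$$

To see this, note that the ratios $q_t=\gamma\big(1-\frac{k}{1+k(t+1)}\big)$ increase, so $w$ is regular. Taking $\rho=\gamma(1-k)$ gives

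$$\Delta\le k^2\sum_{t\ge1}(t+1)\gamma^t\le k^2H^2,$$

and $\Delta\le1$ always holds.

For the reverse bound, let $n=\lfloor\min(H,1/k)\rfloor$, and pair $t$ with $t+n$ for $1\le t\le n$. Both weights in a pair are at least $1/48$, and $q_{t+n}-q_t\ge k^2n/24$. Hence $\Delta\ge k^2n^2/1152$.

The ambiguity is therefore small exactly when $kH$ is small.

**Q.3 Does observing several horizons help?**

Fix $\gamma$, and observe the truncated expert at horizons $2\le T_1<\dots<T_k$. Put $T_0=0$ and $p_i=T_i-T_{i-1}$.

The shortest horizon has no return time. For $i\ge2$, horizon $T_i$ has return time $p_i$, with $c=\gamma^{p_i}$. In both cases the gain is $\gamma+\dots+\gamma^{p_i-1}$. The family is therefore identifying if and only if

$$\gamma+\dots+\gamma^{p-1}\le1,\qquad p=\min_ip_i.$$

For $\gamma>(\sqrt5-1)/2$, this means $p\le2$. Horizons $\{100,102\}$ then identify the reward, while $\{3,6,9,\dots,300\}$ do not.

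## 6 Conclusion

A patient expert with a regular discount function has a natural effective discount factor: the weighted median of its one-step discount ratios. In the worst case, the bias from using it has the same order as the ambiguity that remains under the correct model. A planning horizon also differs from a discount factor in a basic way, since it can destroy the correspondence between state rewards and values.

These are worst-case statements about tabular state rewards. The lower bounds use stochastic dynamics, and we have not optimized their constants. The correct model can do much better in a particular environment, as it does in acyclic ones. Characterizing those environments remains open.

## A Proofs for the Error Bounds

### A.1 Proof of Lemma 4.2

The operator $M$ is nonexpansive, and $w_1,\widehat\gamma\in(0,1]$. Hence $\Phi_V$ is a contraction with modulus $|w_1-\widehat\gamma|<1$. Let $\widetilde R$ be its fixed point.

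For any reward $R$, the identities in (2) give

$$V_{\sigma w}-\widehat\gamma V_w-(w_1-\widehat\gamma)R=MV_{\sigma^2w}-MV_{\widehat\gamma\sigma w}.$$

The right side has norm at most $\|\sigma^2w-\widehat\gamma\sigma w\|_1\|R\|=\Delta\|R\|$. Since $R=V_w-MV_{\sigma w}$, it follows that

$$\|R-\Phi_{V_w[R]}(R)\|\le\Delta\|R\|. \tag{8}$$

We also have $\|\Phi_V(r)-\Phi_{V'}(r)\|\le2\|V-V'\|$. Combining this with (8) and the contraction property proves (3).

The same calculation for $\widehat w$ has zero right side in (8). So any reward whose $\widehat w$-value is $V$ must equal $\widetilde R$.

Conversely, let $V'=V_{\widehat w}[\widetilde R]$. Then $\Phi_V(\widetilde R)=\widetilde R=\Phi_{V'}(\widetilde R)$. For any $f,f'$, the number $(Mf-Mf')(s)$ lies between the minimum and maximum over $a$ of $P_{sa}(f-f')$. Therefore

$$Mf-Mf'=Q(f-f')\quad\text{for some decision matrix }Q. \tag{9}$$

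This gives $V-V'=\widehat\gamma Q(V-V')$, and (1) forces $V=V'$. ∎

### A.2 Proof of Lemma 4.4

Put

$$D_p=\inf_{c\in\mathbb R}\sum_{t\ge1}|w_{t+p}-cw_t|.$$

Since $0\le w_{t+p}\le w_t$, we may restrict $c$ to $[0,1]$, both here and in every partial sum. The infimum is attained by lower semicontinuity.

**Duality.** Let $D<D_p$. Some partial sum has minimum over $c$ greater than $D$. Otherwise the nested compact sets on which the partial sums are at most $D$ would have a common point, contradicting $D<D_p$. For that number $k$ of terms, linear programming duality gives

$$\max\big\{\langle\ell,\sigma^{p+1}w\rangle:\ \ell\in[-1,1]^k,\ \langle\ell,\sigma w\rangle=0\big\}=\min_c\sum_{t=1}^k|w_{t+p}-cw_t|>D.$$

It remains to prove that $\Delta\le KD_p$.

**Comparison.** Let $c=\rho^p$ attain $D_p$, with $\rho\in[0,1]$. If $c<\eta/2$, the term $t=1$ gives $D_p\ge\eta/2$. This suffices because $\Delta\le1$.

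Suppose $c\ge\eta/2$. Put $e_t=w_{t+1}-\rho w_t$ and

$$f_t=w_{t+p}-cw_t=\sum_{j=0}^{p-1}\rho^{p-1-j}e_{t+j}.$$

By regularity, $\{t\ge1:e_t>0\}$ is an interval. Call $t$ *mixed* if $e_t,\dots,e_{t+p-1}$ include both a positive and a nonpositive number. At most $2(p-1)$ indices are mixed. Moreover,

$$c|e_t|\le|f_t|\ \ \text{for unmixed }t,\qquad c|e_t|\le|f_t|+\sum_{j>t}|e_j|\ \ \text{for all }t.$$

Start with $Z=D_p+\sum_{t\text{ unmixed}}|e_t|$, which is at most $(1+1/c)D_p$. Add the terms $|e_t|$ with mixed $t$ to $Z$, in decreasing order of $t$. Each addition multiplies $Z$ by at most $1+1/c$. Hence

$$\Delta\le\sum_{t\ge1}|e_t|\le(1+2/\eta)^{2p-1}D_p.$$

**The constant 5.** We have $D_1=\Delta$. Let $p=2$ and $w_3\ge0.9$. If $c<0.7$, then $D_2\ge0.2\ge\Delta/5$.

Otherwise, $\rho|e_t|\le|f_t|+|e_{t+1}|$ for all $t$, and the last term can be dropped when $t$ is unmixed. At least one of $t,t+1,t+2$ is unmixed, so

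$$|e_t|\le\rho^{-1}|f_t|+\rho^{-2}|f_{t+1}|+\rho^{-3}|f_{t+2}|.$$

Summing over $t$ and using $\rho^2\ge0.7$ gives $\Delta\le4.4\,D_2$. ∎

## B Proofs for Exact Identifiability

### B.1 Sufficiency in Theorem 4.5

Suppose $R$ and $R'$ induce the same policies in a revealing MDP. Then $V_w[R]=V_w[R']$ for all $w\in\mathcal W$. Put

$$d=R-R',\qquad F(u)=MV_u[R]-MV_u[R'].$$

The function $F$ is positively homogeneous, and $F(\sigma w)=-d$ for every $w\in\mathcal W$.

If $\sigma w=c\,\sigma v$ for distinct members $w,v$, then $c\ne1$ and $d=cd$. Thus $d=0$.

In general, fix $w\in\mathcal W$. By (2) and (9), there are decision matrices $Q_t$ with

$$F(\sigma^tw)=Q_t\big(w_td+F(\sigma^{t+1}w)\big).$$

Unrolling this recursion gives

$$-d=\sum_{t\ge1}\alpha_tQ_1\cdots Q_td, \tag{10}$$

with two possible choices of coefficients:

- We may always take $\alpha_t=w_t$, because the remainder tends to zero by (1).
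- If $w$ has return time $p$, we may stop at $F(\sigma^{p+1}w)=-cd$. Then $\alpha_t=w_t$ for $t<p$, $\alpha_p=w_p-c$, and the later coefficients vanish.

If $G(w)\le1$ or $\sum_{t\ge1}w_t\le1$, one of these choices satisfies $\sum_t|\alpha_t|\le1$. Substitute (10) into itself $k$ times. Every resulting product contains at least $k$ decision matrices, and the absolute values of the coefficients sum to at most one. Hence $\|d\|\le C\theta^k\|d\|$ for every $k$, so $d=0$.

This also proves the first assertion of Theorem 4.1. ∎

### B.2 Necessity in Theorem 4.5

Assume that the tails are pairwise nonproportional and that $G(w)>1$ for all $w\in\mathcal W$. We construct a twin MDP with $\delta=1$ in which $m(\sigma w)=-1$ for every member. Lemma 4.3 then shows that $\mathcal W$ is not identifying.

**Step 1: prescribe the differences.** Choose $N$ larger than every return time, and large enough that $w_1+\dots+w_N>1$ for each member with no return time. Let $X$ consist of all positive multiples of the nonzero sequences $\sigma^tw$, for $w\in\mathcal W$ and $1\le t\le N$. Put $Y=\sigma X\setminus X$.

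Call $u$ *pinned* if $u=c\,\sigma w$ for some $w\in\mathcal W$ and $c>0$. Define a positively homogeneous function $\mu$ on $X\cup Y$ by

$$\mu(u)=\begin{cases}-c&\text{if }u=c\,\sigma w\text{ is pinned},\\ 0&\text{if }u\in Y,\\ \beta\,|u_0+\mu(\sigma u)|&\text{otherwise}.\end{cases}$$

The set $X$ consists of finitely many rays, and $u_1\le u_0$ on each of them. These equations are therefore a $\beta$-contraction in the norm $\sup_{u\in X}|\mu(u)|/u_0$, so they have a unique solution.

Put $h(u)=u_0+\mu(\sigma u)$ for $u\in X$. If $w$ has return time $p$, unrolling gives

$$\beta|h(\sigma w)|=\sum_{t=1}^{p-1}\beta^tw_t+\beta^p|w_p-c|.$$

If $w$ has no return time, none of its later shifts is pinned. Then $\mu$ is nonnegative on those that lie in $X\cup Y$, and

$$\beta|h(\sigma w)|\ge\sum_{t=1}^N\beta^tw_t.$$

Fix $\beta<1$ close enough to one that $\beta|h(\sigma w)|>1$ for all $w\in\mathcal W$. Then $|\mu(u)|\le\beta|h(u)|$ throughout $X$.

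Define $b^*=\operatorname{sgn}(h)\,\mu$ on $X$ and $b^*=0$ on $Y$. It follows that

$$\mu(u)=\big(\beta(u_0+\mu(\sigma u))\big)\star b^*(u)\ \ \text{on }X,\qquad\mu=0\ \ \text{on }Y. \tag{11}$$

**Step 2: realize the bonus.** Let $u^1,\dots,u^k$ represent the distinct nonzero rays in $X\cup Y$. Truncate them at a common length, chosen so that the truncations $\bar u^i$ remain pairwise nonproportional. Scale the representatives so that each $\bar u^i$ has Euclidean norm one. Take

$$I=\Big\{\Big(B+\frac{b^*(u^i)}{1-\beta}\Big)\bar u^i:\ 1\le i\le k\Big\},\qquad J=\{B\bar u^i:\ 1\le i\le k\}.$$

We have $\langle\bar u^i,u^i\rangle=1$, and $\langle\bar u^j,u^i\rangle<1$ for $j\ne i$. For large $B$, both maxima in the definition of $b(u^i)$ are therefore attained at index $i$. By homogeneity, $b=b^*$ on $X\cup Y$.

**Step 3: compare.** By (4), the actual difference $m$ in this MDP also satisfies (11). That system is a $\beta$-contraction in the norm of Step 1, so $m=\mu$. In particular, $m(\sigma w)=-1$ for every $w\in\mathcal W$. ∎

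### B.3 Proof of Proposition 4.6

Take the MDP $P$ and the rewards $R,R'$ of Appendix B.2 for $\mathcal W=\{w\}$. We first show that $r\mapsto V_w[r]$ is injective near $R$.

The identities (4) hold for any reward $r$, with $\delta=r(x)-r(y)$ and with $b$ computed from the chain rewards of $r$. At $R$ we have the strict inequality $|b(\sigma w)|<\beta|g(\sigma w)|$. Throughout a neighborhood of $R$, therefore,

$$V_w(x)-V_w(y)=r(x)-r(y)+\varepsilon\,b(\sigma w) \tag{12}$$

for a fixed sign $\varepsilon$.

Suppose two rewards in this neighborhood have the same values. Backward substitution shows that they agree on every chain. By (12), they differ by a common constant on $\{x,y\}$. Raising both twin rewards strictly raises $V_w(x)$, so this constant is zero. Raising the reward at $o$ strictly raises $V_w(o)$, so they agree there too.

By symmetry, the map is also injective on a small closed ball $\mathcal B$ centered at $R'$ and not containing $R$. A continuous injection of a ball in $\mathbb R^S$ into $\mathbb R^S$ has Brouwer degree $\pm1$ at the image of its center. Hence every continuous map that is sufficiently close on $\mathcal B$ to $r\mapsto V_w[r]-V_w[R]$ has a zero in $\mathcal B$.

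Being episodic and being revealing are open conditions, and (1) holds uniformly near $P$. The value is thus a locally uniform limit of finite-horizon values, and so it is jointly continuous in the dynamics and the reward.

For every $(P_1,R_1)$ sufficiently close to $(P,R)$, the equation $V_w[r]=V_w[R_1]$ under $P_1$ therefore has a solution $r\in\mathcal B$. This solution differs from $R_1$, which lies outside $\mathcal B$. ∎
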